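# Atomic Gauges for Complex Signals With Coupled Phases

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A complex signal whose magnitude is built from a few real atoms can be sought by minimizing the gauge of these atoms, modulated by a set of admissible phases. Arrieta and Sing-Long made this gauge and its proximal map tractable when the phases vary independently, an assumption that cannot express smoothness. We allow, in addition, arbitrary bounds on differences of the unwrapped phases. For a finite list of atoms we give semidefinite programs, built from Toeplitz matrices of size $N+1$, that are exact for independent phases and converge for coupled ones. When only differences are constrained, they give the gauge within the factor $\sec(\pi/(N+2))$, whatever the dimension, the constraint graph and the number of phase wraps. The order $N^{-2}$ is sharp for these programs. Finally, consider images in which neighboring phases differ on the circle by at most $\delta\in(0,\pi)$, a fixed rational multiple of $\pi$. For a finite list of atoms, the gauge and its proximal map have fully polynomial approximation schemes if $\delta<\pi/2$. If $\delta\ge\pi/2$ they have none, unless P = NP.

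**INDEX TERMS** Atomic gauge, computational complexity, magnetic resonance imaging, semidefinite programming, signal reconstruction.

## I. INTRODUCTION

An underdetermined linear system $\mathcal L(x)=\mathcal L(x_0)$ can identify $x_0$ only with the help of prior information. If $x_0$ combines a few elements of a known collection of atoms, a standard remedy is to select the solution that minimizes the gauge of their convex hull [2]. For complex signals whose structure lies in the magnitude, Arrieta and Sing-Long [1] start from real atoms $\mathcal A$ and use

$$\mathcal A_\Theta=\{M_\theta a:\ a\in\mathcal A,\ \theta\in\Theta\},\qquad (M_\theta a)_k=e^{i\theta_k}a_k .$$

Their main results [1, Thms. 2–5 and 7] reduce the gauge of $\mathcal A_\Theta$ and its proximal map to convex programs when $\Theta$ is a Cartesian product of intervals. Their extensions also concern products. In applications, however, much of what is known about the phase relates different entries.

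1) *Magnetic resonance imaging (MRI):* The phase of a pixel may take any value, and may wrap many times across the image, while varying slowly between neighbors. The only product containing all such phases is $\mathbb R^n$. Regularizing the phase directly leads to non-convex problems [3].

2) *Field maps and line spectra:* In multi-echo imaging the phase at each pixel grows with the echo time, at a rate that is smooth in space [4]. Even one pixel, which corresponds to a line spectrum, falls outside the assumptions of [1].

We replace the product assumption by a system of interval constraints and difference constraints $\theta_k-\theta_j\le c_{jk}$ on an arbitrary graph. For finitely many atoms we obtain a semidefinite program (SDP) at each level $N\ge1$. Level one is already exact for products of intervals. With difference constraints alone, the relative error in the gauge is at most $\sec(\pi/(N+2))-1$. With both kinds of constraints, the unit ball of the gauge is approximated within a Hausdorff distance of $\tan(\pi/(N+2))$ times its radius. We also show that, for wrapped differences on a pixel grid, efficient approximation stops exactly at the angle $\pi/2$, unless P = NP.

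The closest methods come from Markov random fields. On a finite ordered set of labels, separable costs with monotone constraints or convex couplings can be minimized by a minimum cut [5], [6]. Bach [7], [8] extended this to bounded continuous labels, including order constraints, by evaluating all quantile functions at a common level. Our rounding step uses this idea. Building on it, Bauermeister *et al.* [9] gave SDPs for submodular metric couplings on a compact interval, with an additive gap $O(1/(K\sqrt d))$ for $K$ polynomial pieces of degree $d$.

These works allow general costs at the nodes, but they discretize the whole range of the labels and bound an additive error. We use periodicity to obtain a program whose size does not depend on that range, and a relative bound that holds at every signal.

Relaxations for circle- and sphere-valued signals appear in [10]–[12]. In particular, Condat [11] represents measures on nodes and edges by their Fourier coefficients. Those relaxations couple the wrapped values, whereas our guarantees rest on coupling the unwrapped ones. We also borrow periodic distribution functions from transport on the circle [13], and the Fejér–Korovkin (Jackson) kernel from the analysis of moment hierarchies [14].

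Section II fixes the notation, and Section III constructs the relaxation. Section IV contains the main results. Section V treats wrapped differences, Section VI gives two extensions, and Section VII lists open questions. All proofs are collected at the end.

## II. PRELIMINARIES

We equip $\mathbb C^n$ with the inner product $\langle z,w\rangle=\operatorname{Re}\sum_k z_k^*w_k$. The entrywise product is $a\circ z$, the vector of ones is $\mathbf 1$, and $e^{i\theta}=M_\theta\mathbf 1$. A sequence $w_0,\dots,w_N$ with $w_0$ real is extended by $w_{-\ell}=w_\ell^*$, and its Toeplitz matrix is $T(w)=(w_{p-q})_{p,q=0}^N$.

Let $C$ be a closed convex set containing the origin. Its gauge is $\rho_C(x)=\inf\{t>0:x\in tC\}$, its support function is $\sigma_C$, and its polar is $C^\circ=\{z:\sigma_C(z)\le1\}$. For $\mu>0$ we have (see [1, Lemma 1])

$$\rho_C=\sigma_{C^\circ},\qquad \operatorname{prox}_{\mu\rho_C}(x)=x-\operatorname{proj}_{\mu C^\circ}(x). \tag{1}$$

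Thus $\|\operatorname{prox}_{\rho_C}(z)\|_2$ is the distance from $z$ to $C^\circ$. If $C$ lies in the ball of radius $R$, then $\sigma_C$ is $R$-Lipschitz, and so

$$\operatorname{prox}_{\rho_C}(z)=0\ \text{ if }\sigma_C(z)\le1,\qquad \|\operatorname{prox}_{\rho_C}(z)\|_2\ge\frac{\sigma_C(z)-1}{R}. \tag{2}$$

From now on $\mathcal A\subset\mathbb R^n$ contains the origin, $C$ is the closed convex hull of $\mathcal A_\Theta$, and $\rho=\rho_C$. The atoms may have entries of either sign.

An *approximation scheme* is a deterministic algorithm that runs in time polynomial in the size of its rational input and in $1/\varepsilon$. For the gauge it returns $\rho(x)$ within a factor $1+\varepsilon$. For the proximal map it returns $\operatorname{prox}_{\mu\rho}(x)$ within a distance $\varepsilon\|x\|_2$.

## III. COUPLED PHASES

### A. DIFFERENCE CONSTRAINTS

**Assumption 1:** The set of phases is non-empty and has the form

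$$\Theta=\{\theta\in S_1\times\dots\times S_n:\ \theta_k-\theta_j\le c_{jk}\ \text{ for all }(j,k)\in E\}.$$

Here $E$ is any set of ordered pairs, the $c_{jk}$ are real numbers, and each $S_k$ is either $\mathbb R$ or a compact interval $[l_k,r_k]$. We call $\Theta$ *free* if every $S_k$ is $\mathbb R$.

Products of intervals correspond to $E=\emptyset$. The smoothness condition $|\theta_j-\theta_k|\le\delta$ on the edges of a graph defines a free set.

To treat both kinds of constraints alike, we add a reference node $0$ with $\theta_0=0$. Each compact $S_k$ contributes the pairs $(0,k)$ and $(k,0)$, with $c_{0k}=r_k$ and $c_{k0}=-l_k$. We write $\bar E$ for the enlarged set of pairs.

### B. TOEPLITZ CONSTRAINTS

The inequality $\theta_k-\theta_j\le c_{jk}$ says that integration from $\theta_k-c_{jk}$ to $\theta_j$ is a non-negative measure. The Fourier coefficients of this measure are affine in $\theta_j$, $\theta_k$, $e^{i\ell\theta_j}$ and $e^{i\ell\theta_k}$. No joint moments of the two phases occur, which suggests the following construction.

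**Definition 1:** Fix $N\ge1$. Given $t\in\mathbb R$, $m\in\mathbb R^n$ and $y\in\mathbb C^{n\times N}$, put $m_0=0$ and $y_{k,0}=y_{0,\ell}=t$. For $(j,k)\in\bar E$ let

$$\nu_{jk,0}=m_j-m_k+c_{jk}t,\qquad \nu_{jk,\ell}=\frac{y_{j,\ell}-e^{-i\ell c_{jk}}y_{k,\ell}}{i\ell}\quad(0<|\ell|\le N). \tag{3}$$

The convex cone $\mathcal F_N$ consists of the triples $(t,m,y)$ such that

$$T(y_k)\succeq0\quad(1\le k\le n),\qquad T(\nu_{jk})\succeq0\quad((j,k)\in\bar E), \tag{4}$$

$$\operatorname{Re}\{e^{-i(l_k+r_k)/2}y_{k,1}\}\ge t\cos(|S_k|/2)\quad\text{whenever }|S_k|<2\pi. \tag{5}$$

Write $y_{\cdot,1}=(y_{1,1},\dots,y_{n,1})$ and set

$$P=\overline{\operatorname{conv}}\{e^{i\theta}:\theta\in\Theta\},\qquad P_N=\{y_{\cdot,1}:(1,m,y)\in\mathcal F_N\}.$$

**Lemma 1:** *Under Assumption 1, $P_N$ is compact and convex, and $P\subset P_{N+1}\subset P_N$.*

### C. ROUNDING

Each constraint in (4) involves only one node or one pair. Nevertheless, after a fixed damping, a feasible point comes from a single random phase that satisfies all the difference constraints at once. Define

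$$\omega=\frac{\pi}{N+2},\qquad b_p=\sqrt{\frac{2}{N+2}}\,\sin((p+1)\omega)\quad(0\le p\le N),\qquad \kappa_\ell=\sum_{p-q=\ell}b_pb_q .$$

The vector $b$ has unit norm and satisfies $b_{p-1}+b_{p+1}=2b_p\cos\omega$, with $b_{-1}=b_{N+1}=0$. Hence $\kappa_0=1$ and $\kappa_1=\cos\omega$.

**Lemma 2:** *Let $(1,m,y)\in\mathcal F_N$. There are bounded real random variables $\psi_0,\dots,\psi_n$ such that $\psi_k-\psi_j\le c_{jk}$ for all $(j,k)\in\bar E$, and*

$$\mathbb E\,e^{i\ell\psi_k}=\kappa_\ell\, y_{k,\ell},\qquad \mathbb E\,\psi_k=m_k+\pi\qquad(0\le k\le n,\ |\ell|\le N).$$

## IV. THE GAUGE AND ITS PROXIMAL MAP

### A. EVALUATION

Let $C_N$ be the closed convex hull of $\{a\circ p:a\in\mathcal A,\ p\in P_N\}$, and let $\rho_N$ be its gauge.

**Theorem 1:** *Let Assumption 1 hold. Then $\rho_N\le\rho_{N+1}\le\rho$. If $\mathcal A$ is finite, $\rho_N(x)$ is the optimal value of the SDP*

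$$\begin{aligned}&\text{minimize}&&\sum_{a\in\mathcal A}t^a\\ &\text{subject to}&&x=\sum_{a\in\mathcal A}a\circ y^a_{\cdot,1},\qquad (t^a,m^a,y^a)\in\mathcal F_N\quad(a\in\mathcal A).\end{aligned} \tag{6}$$

*The following statements hold whether or not $\mathcal A$ is finite.*

1) *If $E=\emptyset$, then $\rho_N=\rho$ for every $N\ge1$.*

2) *If $\Theta$ is free, then for every $x\in\mathbb C^n$*

$$\rho_N(x)\le\rho(x)\le\sec\Big(\frac{\pi}{N+2}\Big)\,\rho_N(x). \tag{7}$$

3) *If $R=\sup_{a\in\mathcal A}\|a\|_2$ is finite, then every point of $C_N$ lies within $R\tan\omega$ of $C$, and $\rho_N(x)\to\rho(x)$ for every $x$.*

Program (6) has at most $3n+|E|$ Toeplitz constraints of size $N+1$ per atom. For a free set, $N=21$ gives an error below one percent on every graph. By (7), a minimizer of $\rho_N$ under any data constraints then minimizes $\rho$ to the same relative accuracy.

Enlarging $\Theta$ to a product gives no such bound. Take $\mathcal A=\{0,\mathbf 1\}$ and $|\theta_1-\theta_2|\le\delta$. Every $x\in C$ has $|x_1-x_2|\le\delta$, so the first coordinate vector has gauge at least $1/\delta$. Its gauge for the enclosing product is $1$.

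### B. PROXIMAL OPERATOR

For finite $\mathcal A$, it follows from (6) that $\operatorname{prox}_{\mu\rho_N}(x)$ is the value of $\sum_a a\circ y^a_{\cdot,1}$ at a solution of

$$\text{minimize}\quad \mu\sum_a t^a+\frac12\Big\|x-\sum_a a\circ y^a_{\cdot,1}\Big\|_2^2\quad\text{subject to}\quad(t^a,m^a,y^a)\in\mathcal F_N .$$

**Theorem 2:** *Under Assumption 1, for all $\mu>0$ and $x\in\mathbb C^n$,*

$$\|\operatorname{prox}_{\mu\rho_N}(x)-\operatorname{prox}_{\mu\rho}(x)\|_2\le\tfrac12\sqrt\eta\,\|x\|_2,$$

*where $\eta=0$, $\eta=\sec\omega-1$ and $\eta=R\|x\|_2\tan(\omega)/\mu$ in cases 1), 2) and 3) of Theorem 1, respectively.*

### C. SHARPNESS

The exponent in (7) cannot be improved for these programs, even on a path with three nodes.

**Theorem 3:** *Let $\mathcal A=\{0,\mathbf 1\}\subset\mathbb R^3$ and*

$$\Theta=\{\theta:\ 0\le\theta_2-\theta_1\le\pi/2,\ \ 0\le\theta_3-\theta_2\le\pi/2\}.$$

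*There is $c>0$ such that, for every $N$, some $x$ satisfies $\rho_N(x)\le1$ and $\rho(x)\ge1+c/N^2$.*

The size of (6) grows with the number of atoms. Access to the real gauge alone cannot replace the list of atoms.

**Proposition 1:** *Suppose $\mathcal A$ is given implicitly, as the origin together with the image of $\{\pm1\}^d$ under a rational affine map. Its real gauge is then a linear program. Unless P = NP, the proximal map of $\rho$ has no approximation scheme. This holds for signed atoms with $\Theta=[-\pi/2,\pi/2]^n$, and also for non-negative atoms with a free $\Theta$.*

In particular, the comparison with the real gauge in [1, Sec. VI-A] does not extend to signed atoms that are given implicitly.

## V. WRAPPED PHASES

Let $d(\alpha,\beta)$ be the distance from $\alpha-\beta$ to $2\pi\mathbb Z$. On a rectangular two-dimensional grid with $n$ pixels, define

$$\Theta_\delta=\{\theta\in\mathbb R^n:\ d(\theta_j,\theta_k)\le\delta\ \text{ for all horizontal and vertical neighbors } j,k\}.$$

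For $\delta\ge\pi$ this is a product. For $\delta<\pi/2$ the phase cannot wind around a unit square, a familiar fact in phase unwrapping [15], and Section IV applies. We show that every angle in between leads to a hard problem.

**Theorem 4:** *Fix $\delta\in(0,\pi)$ with $\delta/\pi$ rational. Let $\Theta=\Theta_\delta$, with the grid and a finite list of atoms given as part of the input.*

1) *If $\delta<\pi/2$, then $\Theta_\delta$ generates the same atoms as the free set defined by $|\theta_j-\theta_k|\le\delta$ for neighbors. The gauge and its proximal map both have approximation schemes.*

2) *If $\delta\ge\pi/2$, then neither has an approximation scheme unless P = NP, even for $\mathcal A=\{0,\mathbf 1\}$.*

The proof of the first part applies to rectangular grids of any dimension.

## VI. EXTENSIONS

### A. PENALIZED PHASES

Rough phases can be made expensive instead of being excluded. Consider a finite sum

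$$J(\theta)=\sum_f\lambda_f(\theta_{k_f}-\theta_{j_f}-c_f)_+,\qquad\lambda_f\ge0 .$$

The total variation of the unwrapped phase on a graph is an example. Let $\rho^J$ be the gauge of the closed convex hull of the atoms $M_\theta a/(1+J(\theta))$.

For each term add a node $f$, which carries no entry of the signal, with the constraints $\theta_f\ge\theta_{j_f}$ and $\theta_f\ge\theta_{k_f}-c_f$. Let $\rho^J_N$ be the infimum in (6) for this larger system, after adding $\sum_{a,f}\lambda_f(m^a_f-m^a_{j_f})$ to the objective.

**Proposition 2:** *If $\Theta$ is free and $\mathcal A$ is finite, then $\rho^J_N\le\rho^J\le\sec(\omega)\,\rho^J_N$.*

### B. SEVERAL HARMONICS

With $L$ equally spaced echoes, the modulation is the array $(e^{i\ell\theta_k})_{k\le n,\,\ell\le L}$. Let $Q$ be the closed convex hull of these arrays over $\theta\in\Theta$.

**Proposition 3:** *Let $\Theta$ be free and $N\ge L$. The set of arrays $(y_{k,\ell})_{k\le n,\,\ell\le L}$ with $(1,m,y)\in\mathcal F_N$ contains $Q$. Each such array differs from some point of $Q$ by at most $\ell^2(1-\cos\omega)$ in every entry $(k,\ell)$.*

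For $n=1$ the constraints reduce to the known Toeplitz description of line spectra [16].

## VII. CONCLUSION AND FUTURE WORK

Independence of the phases is not needed to compute with a finite list of modulated atoms. Bounds on unwrapped differences can be imposed on any graph, at the cost of one Toeplitz constraint per bound and atom. For coupled phases the programs are approximations, with the explicit errors given in Theorems 1 and 2. For wrapped differences on a grid, the boundary of tractability is $\pi/2$.

We do not know whether another formulation of similar size attains the rate $N^{-2}$ when interval and difference constraints are both present. We have not studied numerical performance, nor the number of measurements needed for recovery.

## PROOFS

### A. PROOF OF LEMMA 1

Convexity is immediate, and passing to principal submatrices gives $P_{N+1}\subset P_N$.

For $\theta\in\Theta$ take $t=1$, $m_k=\theta_k$ and $y_{k,\ell}=e^{i\ell\theta_k}$. Then (5) holds, and

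$$\nu_{jk,\ell}=\int_{\theta_k-c_{jk}}^{\theta_j}e^{i\ell s}\,ds\qquad(|\ell|\le N).$$

Thus $y_k$ and $\nu_{jk}$ are moment sequences of non-negative measures, which gives (4). Hence $e^{i\theta}\in P_N$.

It remains to prove compactness. For $t=1$, (4) implies $|y_{k,\ell}|\le1$. The variable $m$ enters only the diagonal of $T(\nu_{jk})$. The condition $T(\nu_{jk})\succeq0$ therefore reads $m_k-m_j\le\tilde c_{jk}(y)$, with $\tilde c_{jk}$ continuous. Such a system is solvable exactly when the sum of the $\tilde c_{jk}(y)$ along each directed cycle is non-negative, and a solution can be translated so that $m_0=0$. This is a closed condition on $y$. ∎

### B. PROOF OF LEMMA 2

If $T(w)\succeq0$, evaluating its quadratic form at $(b_qe^{iqs})_{q=0}^N$ gives

$$\sum_{|\ell|\le N}\kappa_\ell w_\ell e^{-i\ell s}\ge0\qquad(s\in\mathbb R). \tag{8}$$

For $0\le k\le n$ define the real functions

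$$G_k(s)=s-m_k+g_k(s),\qquad g_k(s)=\sum_{0<|\ell|\le N}\frac{i\kappa_\ell\, y_{k,\ell}}{\ell}\,e^{-i\ell s}.$$

The matrix $T(y_0)$ has all entries equal to one, so it is also positive semidefinite. By (3), (4) and (8),

$$G_k'(s)=\sum_{|\ell|\le N}\kappa_\ell\, y_{k,\ell}\,e^{-i\ell s}\ge0, \tag{9}$$

$$G_k(s+c_{jk})-G_j(s)=\sum_{|\ell|\le N}\kappa_\ell\,\nu_{jk,\ell}\,e^{-i\ell s}\ge0\qquad((j,k)\in\bar E). \tag{10}$$

The trigonometric polynomial in (9) has mean one, so its zeros are isolated. Hence $G_k$ is an increasing homeomorphism of $\mathbb R$, and $G_k(s+2\pi)=G_k(s)+2\pi$.

Let $U$ be uniform on $[0,2\pi]$ and set $\psi_k=G_k^{-1}(U)$. By (10),

$$G_k(\psi_j+c_{jk})\ge G_j(\psi_j)=U=G_k(\psi_k),$$

so $\psi_k-\psi_j\le c_{jk}$.

The variable $\psi_k$ has density $G_k'/(2\pi)$ on an interval of length $2\pi$. Thus (9) gives $\mathbb E\,e^{i\ell\psi_k}=\kappa_\ell y_{k,\ell}$. Finally, $g_k$ is periodic with mean zero, so

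$$\mathbb E(\psi_k-U)=\frac1{2\pi}\int_0^{2\pi}(m_k-g_k)(1+g_k')\,ds=m_k .$$

Since $\mathbb E\,U=\pi$, the lemma follows. ∎

### C. PROOF OF THEOREM 1

The set $C$ is the closed convex hull of $\{a\circ p:a\in\mathcal A,\ p\in P\}$. Lemma 1 therefore gives $C\subset C_{N+1}\subset C_N$, which proves the first assertion.

If $\mathcal A$ is finite, then, because $P_N$ is compact and convex and $0\in\mathcal A$,

$$C_N=\Big\{\sum_a t^a\,a\circ p^a:\ t^a\ge0,\ \sum_at^a\le1,\ p^a\in P_N\Big\}.$$

The cone $\mathcal F_N$ contains the origin, its points have $t\ge0$, and $t=0$ forces $y=0$. This gives (6).

*Case 1).* Let $(1,m,y)\in\mathcal F_N$. The inequality $|y_{k,1}|\le1$, together with (5) when it applies, says that $y_{k,1}$ belongs to the convex hull of the arc $\{e^{is}:s\in S_k\}$. When $E=\emptyset$, the product of these hulls is $P$. Hence $P_N=P$ and $C_N=C$.

*Case 2).* Let $(1,m,y)\in\mathcal F_N$ and apply Lemma 2. Since $\Theta$ is free, $\psi=(\psi_1,\dots,\psi_n)$ takes values in $\Theta$. Therefore

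$$\cos(\omega)\,y_{\cdot,1}=\mathbb E\,e^{i\psi}\in P .$$

It follows that $\cos(\omega)\,C_N\subset C$, which proves (7).

*Case 3).* With $\psi$ from Lemma 2, put $\theta_k=\psi_k-\psi_0$. The constraints indexed by $\bar E$ show that $\theta\in\Theta$, so $p=\mathbb E\,e^{i\theta}$ belongs to $P$. We have

$$p_k-y_{k,1}=\mathbb E\big[e^{i\psi_k}(e^{-i\psi_0}-\sec\omega)\big].$$

As $\mathbb E\,e^{i\psi_0}=\cos\omega$, the Cauchy–Schwarz inequality gives

$$|p_k-y_{k,1}|^2\le\mathbb E\,|e^{-i\psi_0}-\sec\omega|^2=1-2+\sec^2\omega=\tan^2\omega .$$

Thus $a\circ y_{\cdot,1}$ lies within $R\tan\omega$ of $C$ for every atom $a$. The points within this distance of $C$ form a closed convex set, which must then contain $C_N$.

In particular $\bigcap_NC_N=C$. If $t>\sup_N\rho_N(x)$, then $x/t$ lies in every $C_N$, and so $\rho(x)\le t$. This proves convergence. ∎

### D. PROOF OF THEOREM 2

Let $u=\operatorname{prox}_{\mu\rho}(x)$ and $u'=\operatorname{prox}_{\mu\rho_N}(x)$. By (1), $q=x-u$ and $q'=x-u'$ are the projections of $x$ onto $\mu C^\circ$ and $\mu C_N^\circ$. In particular $\sigma_C(q)\le\mu$ and $\|q\|_2\le\|x\|_2$.

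In each of the three cases, Theorem 1 gives $\sigma_{C_N}(q)\le(1+\eta)\mu$. In case 3) this follows from $\sigma_{C_N}(q)\le\sigma_C(q)+R\|q\|_2\tan\omega$.

We thus have $q/(1+\eta)\in\mu C_N^\circ$, and also $q'\in\mu C_N^\circ\subset\mu C^\circ$. The variational inequalities of the two projections give

$$\langle u',q-q'\rangle\le\eta\langle u',q'\rangle,\qquad\langle u,q'-q\rangle\le0 .$$

Adding them and using $q-q'=u'-u$, we obtain

$$\|u'-u\|_2^2\le\eta\langle u',q'\rangle\le\frac\eta4\|u'+q'\|_2^2=\frac\eta4\|x\|_2^2 .\qquad ∎$$

### E. PROOF OF THEOREM 3

Let $z=(1,-1,1)$. For $\alpha,\beta\in[0,\pi/2]$,

$$|e^{-i\alpha}-1+e^{i\beta}|^2=1+2(1-\cos\alpha)(1-\cos\beta)-2\sin\alpha\sin\beta\le1,$$

because $1-\cos s\le\sin s$ on $[0,\pi/2]$. Hence $z\in C^\circ$ and $\rho(x)\ge\langle z,x\rangle$. The sets $P_N$ are nested, so it suffices to find, for all large $N$, a point $x\in P_N$ with $\langle z,x\rangle\ge1+c/N^2$.

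Choose a real Schwartz function $g$ whose Fourier transform vanishes on $[-1,1]$, with

$$\int|g|=2,\qquad c_0:=-\frac12\int_0^\infty s^2g(s)\,ds>0 .$$

Such a function exists. Otherwise, after taking real and imaginary parts and rescaling, we would find that the tempered distribution $(s_+)^2$ has its Fourier transform supported in $[-1,1]$. It would then be smooth, which is false.

Since $\int g=0$, the positive and negative parts of $g$ are probability densities. Let $NX$ and $NY$ have these densities, respectively. For bounded measurable $F$,

$$\mathbb E F(X)-\mathbb E F(Y)=\int F(s/N)\,g(s)\,ds. \tag{11}$$

In particular $\mathbb E\,e^{i\ell X}=\mathbb E\,e^{i\ell Y}$ for $|\ell|\le N$.

Let $u(s)=\min\{s_+,\,s+\pi/2\}$ and $v(s)=-u(-s)$, so that $(v(s),s,u(s))\in\Theta$ for all $s$. Define

$$y_{1,\ell}=\mathbb E\,e^{i\ell v(Y)},\qquad y_{2,\ell}=\mathbb E\,e^{i\ell Y}=\mathbb E\,e^{i\ell X},\qquad y_{3,\ell}=\mathbb E\,e^{i\ell u(X)},$$

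$$m=\big(\mathbb E[v(Y)-Y],\ 0,\ \mathbb E[u(X)-X]\big).$$

Only differences of the $m_k$ appear in (3). Hence the matrices for the pair $\{1,2\}$ are averages over $Y$ of the positive semidefinite matrices in the proof of Lemma 1. Those for $\{2,3\}$ are averages over $X$. Therefore $x=y_{\cdot,1}\in P_N$.

The bounded function $F(s)=\cos v(s)-\cos s+\cos u(s)$ equals one on $[-\pi/2,\pi/2]$, so $\mathbb EF(Y)=1+O(N^{-4})$. Moreover $\cos u(s)=1-\frac12(s_+)^2+O(s^4)$ uniformly on $\mathbb R$. By (11),

$$\langle z,x\rangle=\mathbb EF(Y)+\int\cos(u(s/N))\,g(s)\,ds=1+\frac{c_0}{N^2}+O(N^{-4}).\qquad ∎$$

### F. PROOF OF PROPOSITION 1

Let $B$ be the signed edge–vertex incidence matrix of a graph on $d$ vertices, and let $M$ be the size of its maximum cut. Then $\max_{s\in\{\pm1\}^d}\|Bs\|_1=2M$.

For the atoms $Bs$ and $\Theta=[-\pi/2,\pi/2]^n$,

$$\sigma_C(i\mathbf 1)=\max_{s,\theta}\sum_k(Bs)_k\sin\theta_k=2M .$$

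For the non-negative atoms $(2\cdot\mathbf 1+Bs,\ 2\cdot\mathbf 1-Bs)$ and the free set of all phases of the form $(\theta,\theta)$,

$$\sigma_C(\mathbf 1,-\mathbf 1)=\max_{s,\theta}\sum_k2(Bs)_k\cos\theta_k=4M .$$

In both cases the radius of $C$ is polynomially bounded. By (2), an approximation scheme for the proximal map, applied to rescalings of these two vectors, would determine $M$ in polynomial time. Computing $M$ is NP-hard. ∎

### G. PROOF OF THEOREM 4

We use four known results.

- **(a)** Suppose a convex body is given by a weak membership oracle, together with an inner and an outer ball. A convex function given by an oracle can be minimized over it, in the weak sense, in time polynomial in the encoding length of the data and of the accuracy [17, Thm. 4.3.13].
- **(b)** Suppose a convex body in $\mathbb R^D$ lies between the balls of radii $r$ and $R$ about the origin. Weak linear optimization to accuracy $\varepsilon$ reduces to weak membership to accuracy $r^3\varepsilon^3/(2^{13}3^3D^5R^4(R+r))$. The reduction takes time polynomial in $D$, $R$, $1/\varepsilon$ and the encoding length. This is due to Liu; see [18, Thm. 5].
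- **(c)** Computing the independence number of a planar graph of maximum degree three is NP-hard [19].
- **(d)** Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths [20].

**Case $\delta<\pi/2$.** Given $\theta\in\Theta_\delta$, represent each oriented difference of neighbors, modulo $2\pi$, by a number in $[-\delta,\delta]$. Around a unit square these numbers add up to a multiple of $2\pi$ of absolute value at most $4\delta<2\pi$, hence to zero. The unit squares generate all cycles of the grid. The numbers are therefore the differences of a real vector that is congruent to $\theta$ modulo $2\pi$. The reverse inclusion is clear, so the two sets generate the same atoms.

By Theorems 1 and 2, it now suffices to compute $\rho_N$ and its proximal map for $N$ of order $1/\varepsilon$.

Consider the slice of $\mathcal F_N$ with $t=1$ and $m_1=0$, which still projects onto $P_N$. It is bounded, since $|y_{k,\ell}|\le1$ and $|m_k|\le n\delta$. At $(m,y)=0$ the matrices in (4) are $I$ and $\delta I$, so the slice contains a ball of inverse polynomial radius. Weak membership is decided by approximating eigenvalues. By (a), we can evaluate $\sigma_{P_N}$, and hence

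$$\sigma_{C_N}(z)=\max_{a\in\mathcal A}\sigma_{P_N}(a\circ z),$$

in time polynomial in $N$, the input size and the number of digits required.

Discard the coordinates on which every atom vanishes. The proximal map is zero there, and the gauge is infinite unless $x$ is zero there. Let $e_k$ be a coordinate vector. Averaging the modulations of $a$ by $s\mathbf 1+\delta e_k$ and by $(s+\pi)\mathbf 1$ shows that $C$ contains $\zeta e_k$ whenever $|\zeta|\le|a_k|\sin(\delta/2)$.

Thus $C_N^\circ$ lies between two balls whose radii have polynomial encoding length, and we have a weak membership oracle for it. By (a) and (1) we can compute $\rho_N(x)$ and the projection onto $\mu C_N^\circ$ to the required accuracy. For the projection, strong convexity converts an error in the objective into an error in the point.

**Case $\pi/2\le\delta<\pi$.** Put $\gamma=\pi-\delta\in(0,\pi/2]$. Call a pixel even or odd according to the sum of its coordinates. Let $\phi_k=\theta_k$ at even pixels and $\phi_k=\theta_k+\pi$ at odd ones. The constraints become

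$$d(\phi_j,\phi_k)\ge\gamma\quad\text{for all neighbors } j,k. \tag{12}$$

Let $H$ be a planar graph of maximum degree three with $h$ vertices, none of them isolated, and let $\iota$ be its independence number. We may assume that $h$ is large. Implied constants below depend only on $\delta$.

*Step 1: Blocks.* Draw $H$ as in (d) and dilate the drawing by $20$. Let $W$ be the set of pixels it covers, and take a rectangular grid of polynomial size containing $W$. Two pixels of $W$ are neighbors only if the drawing joins them. The vertices of $H$ sit at even pixels.

On each edge of $H$ choose one dilated unit segment and number its pixels $0,\dots,20$. Name the pixels $5,\dots,14$, in order,

$$q_0,\ p_1,\ q_1,\ p_2,\ q_2,\ p_3,\ q_3,\ p_4,\ q_4,\ p_5 .$$

The $p_r$ are even and the $q_r$ are odd. Call the five grid edges $q_rp_{r+1}$ *contacts*. Deleting all contacts splits the drawing into trees, which we call *blocks*. There is one block for each vertex of $H$, and there are four blocks $\{p_r,q_r\}$, $1\le r\le4$, for each edge.

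Give each block a *center* $\alpha$. Vertex blocks have center $0$, and the six blocks met along an edge have centers

$$(\alpha_0,\dots,\alpha_5)=(0,\ \gamma,\ -\gamma/2,\ \gamma/2,\ -\gamma,\ 0).$$

A block is *in state* $s\in\{\pm1\}$ if $\phi=\alpha+s\gamma/2$ at its even pixels and $\phi=\alpha-s\gamma/2$ at its odd pixels. Then (12) holds inside the block.

*Step 2: Contacts.* If the six blocks along an edge have states $s_0,\dots,s_5$, then

$$\phi_{p_{r+1}}-\phi_{q_r}=\alpha_{r+1}-\alpha_r+(s_r+s_{r+1})\gamma/2 .$$

This difference takes the following values.

| | both states $-1$ | opposite states | both states $+1$ |
|---|---|---|---|
| $r=0,2,4$ | $0$ | $\gamma$ | $2\gamma$ |
| $r=1,3$ | $-5\gamma/2$ | $-3\gamma/2$ | $-\gamma/2$ |

The entries $0$ and $-\gamma/2$ violate (12) by at least $\gamma/2$. The other four satisfy it, since their absolute values lie in $[\gamma,2\pi-\gamma]$ when $\gamma\le\pi/2$.

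Hence $s_0=-1$ forces $(s_1,\dots,s_5)=(1,-1,1,-1,1)$. Conversely, $(s_1,\dots,s_4)=(1,-1,1,-1)$ is admissible whenever $s_5=1$, and its negative is admissible whenever $s_0=1$. States of the vertex blocks therefore extend to admissible states of all blocks exactly when the vertices in state $-1$ form an independent set.

*Step 3: The remaining pixels.* Admissible states extend to a solution of (12) on the whole grid. To see this, suppose a pixel outside $W$ has more than one neighbor in $W$. Then it is diagonally adjacent to a point of $20\mathbb Z^2$, and the drawing joins those neighbors to that point. They belong to one block and have the same parity, so they carry the same value.

Give each even pixel outside $W$ a value in $\{0,\pi\}$, and each odd one a value in $\{\pm\pi/2\}$. One of the two choices is at distance at least $\pi/2$ from the common value of its neighbors in $W$, and we take that one. Two neighbors outside $W$ are at distance exactly $\pi/2$. Since $\gamma\le\pi/2$, (12) holds everywhere.

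*Step 4: The objective.* Let $K$ be the number of grid edges inside blocks. Writing $\alpha$ for the center of the block containing $jk$, define

$$f(\phi)=\sum_{jk\text{ inside a block}}\big[\cos(\phi_j-\alpha)+\cos(\phi_k-\alpha)\big]-h^{-4}\sum_{v\in V(H)}\sin\phi_v .$$

Then $f=\langle z,e^{i\theta}\rangle$ for an explicit $z$ with $|z_k|\le4$. We claim that the maximum of $f$ under (12) is

$$2K\cos(\gamma/2)+h^{-4}\big[(2\iota-h)\sin(\gamma/2)+O(h^{-1/2})\big]. \tag{13}$$

The lower bound follows from Steps 2 and 3, applied to a maximum independent set.

For the upper bound, let $\phi$ be a maximizer. On an edge $jk$ inside a block, with $j$ even, write $\phi_j-\alpha\equiv\xi+\beta$ and $\phi_k-\alpha\equiv\xi-\beta$ modulo $2\pi$. By (12) we may take $|\xi|\le\pi$ and $\gamma/2\le|\beta|\le\pi/2$. The contribution of this edge to $f$ is $2\cos(\gamma/2)-\tau$, where

$$\tau=2\big(\cos(\gamma/2)-\cos\beta\big)+2\cos\beta\,(1-\cos\xi).$$

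Both terms are non-negative. The last term of $f$ has absolute value at most $h^{-3}$. Comparison with the lower bound shows that the numbers $\tau$ add up to at most $2h^{-3}$.

The first term of $\tau$ now gives $|\beta|=\gamma/2+O(h^{-3})$. Then $\cos\beta\ge1/2$ for large $h$, and the second term gives $\xi=O(h^{-3/2})$. So every edge inside a block is within $O(h^{-3/2})$ of one of the two states.

For large $h$, edges that share a pixel select the same state, so each block has a well-defined state. By the margin $\gamma/2$ in Step 2, these states are admissible. At most $\iota$ vertices are therefore in state $-1$, and the upper bound in (13) follows.

*Step 5: The reduction.* For $\mathcal A=\{0,\mathbf 1\}$, the value (13) equals $\sigma_C(z)$. Computing it to a suitable inverse polynomial accuracy determines $\iota$, which is NP-hard by (c). Since $\sigma_C$ is $\sqrt n$-Lipschitz, we may round $z$ to a rational vector.

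By (2), an approximation scheme for the proximal map computes $\sigma_C(z)$ to this accuracy, by bisection on the scale of $z$.

For the gauge, note that $C$ contains every vector with entries $\pm1$ at even pixels and $\pm i$ at odd pixels. It also contains $i$ times these vectors. Averaging the two cubes that they span shows that $C$ contains the ball of radius $1/2$. Moreover, $C$ lies in the ball of radius $\sqrt n$. An approximation scheme for $\rho$ thus decides weak membership in $C$, to any inverse polynomial accuracy, in polynomial time. By (b) and bisection it also computes $\sigma_C(z)$ to the required accuracy. ∎

### H. PROOF OF PROPOSITIONS 2 AND 3

*Proposition 2.* The convex hull of the weighted atoms is symmetric about the origin, so it has the same gauge as its closure. Consider a finite decomposition

$$x=\sum_r\tau_r\,\frac{M_{\theta^r}a^r}{1+J(\theta^r)},\qquad\tau_r\ge0 .$$

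Extend each $\theta^r$ by $\theta_f=\max\{\theta_{j_f},\theta_{k_f}-c_f\}$, so that $J(\theta)=\sum_f\lambda_f(\theta_f-\theta_{j_f})$. Take the corresponding points of $\mathcal F_N$ from the proof of Lemma 1, scale them by $\tau_r/(1+J(\theta^r))$, and add those that belong to the same atom. The result is feasible and has objective $\sum_r\tau_r$. Hence $\rho_N^J\le\rho^J$.

Conversely, take any feasible point. Atoms with $t^a=0$ contribute nothing to $x$, and by (4) they contribute a non-negative amount to the objective. For the others, apply Lemma 2 to $(1,m^a/t^a,y^a/t^a)$ to obtain $\psi^a$. Then

$$\cos(\omega)\,x=\sum_at^a\,\mathbb E\,M_{\psi^a}a,\qquad \rho^J(M_{\psi^a}a)\le1+J(\psi^a)\le1+\sum_f\lambda_f(\psi^a_f-\psi^a_{j_f}).$$

Lemma 2 also gives $t^a\,\mathbb E(\psi^a_f-\psi^a_{j_f})=m^a_f-m^a_{j_f}$. By sublinearity and Jensen's inequality, $\cos(\omega)\rho^J(x)$ is at most the objective. ∎

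*Proposition 3.* The proof of Lemma 1 shows that the set of arrays is compact and convex, and that it contains every modulation. It therefore contains $Q$. By Lemma 2, the array $(\kappa_\ell y_{k,\ell})$ belongs to $Q$. Finally $|y_{k,\ell}|\le1$, and

$$0\le1-\kappa_\ell=\mathbb E(1-\cos\ell\psi_0)\le\ell^2\,\mathbb E(1-\cos\psi_0)=\ell^2(1-\cos\omega).\qquad ∎$$
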